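# Global Recovery and Spurious Attractors in Decentralized Directed Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized personalized federated learning, each client keeps a private head and averages a shared body with its in-neighbors. Existing guarantees on directed graphs give stationarity, which even a body that is useless for every task can satisfy. We study when the true representation is learned, in the linear shared-representation model. The answer is governed by $g\tau$, where $g$ is the local work per round and $\tau$ is the mixing time.

When $g\tau$ is small, the DFedPGP method of Liu et al. recovers the representation at a linear rate from a random start. Neighbors and local step counts may be chosen adaptively, and no de-biasing is needed. For a whitened variant on balanced networks of $m$ clients, $\widetilde O(d/m+\sqrt{\tau d}+\tau)$ samples per client suffice in dimension $d$.

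When $g\tau$ is a large constant, collaboration can erase learning. On a fixed directed network with well-conditioned tasks, all clients converge with high probability to the *worst* representation. Fixed undirected networks always escape from such a start. The worst-case threshold for $g$ is $\Theta(1/\tau)$ for the whitened variant. For the original method on well-conditioned tasks, we determine it up to a factor $\log d$.

## 1. Introduction

Liu et al. [1] proposed DFedPGP, which combines private heads with directed communication. Each client fits its head, trains the body for several steps, and averages the bodies it receives. In their experiments, clients pull from in-neighbors with row-stochastic weights and may do unequal amounts of work. The aim is to learn a good common representation while leaving clients free to choose their neighbors.

Their theorem bounds gradient norms, which does not establish this aim. A body whose features are uncorrelated with every label, together with zero heads, is stationary.

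There is a reason to expect success. If the tasks share a representation, it is optimal for every client, so the uneven influence created by pulling should not matter. However, the optimal bodies form a non-convex set, since $u$ and $-u$ are equally good. A random start is also very close to the useless stationary points. Averaging can therefore cancel the small progress that different clients make.

We show that both outcomes occur and locate the boundary between them.

- **Global recovery.** Below the threshold, every client learns the true representation at a linear rate, even under adaptively chosen weights (Theorems 1 and 2).
- **Few samples.** The whitened variant achieves this with a number of samples per client that is sublinear in $d$ (Theorem 3).
- **Spurious attractors.** For every step size, some directed network makes the worst representation attracting. This matches the threshold (Theorem 4).
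- **The cause.** The failure needs both ingredients of DFedPGP, directed links and refitted heads (Proposition 1).

## 2. Related Work

**Personalized Federated Learning.** Partial personalization has general stationarity guarantees [2]. Recovery is known in the linear model for the server-based FedRep [3] and related alternating methods [4]. These analyses need a good initial subspace, usually from a spectral method, to be sample efficient. Collins et al. [5] study recovery by FedAvg.

**Decentralized Federated Learning.** DePRL [6] has a stationarity guarantee. Moothedath and Vaswani [7] prove recovery on fixed undirected graphs, using spectral initialization and inner consensus loops. Daneshmand et al. [8] give conditions under which decentralized gradient methods avoid strict saddles.

**Optimization over Directed Graphs.** Gradient push [9] corrects uneven influence using out-degrees. Liang et al. [10] recently obtained stationarity with time-varying row-stochastic weights, using an $m$-dimensional correction at each client. Wang et al. [11] show that an effective number of clients governs the speedup of Push-Pull. Adaptive selection needs some restriction, since averaging with similar neighbors can itself cycle [12].

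To our knowledge, neither recovery over directed graphs from a random start nor the failure in Theorem 4 was known. We borrow several tools. The determinant potential comes from subspace tracking [13], and the tangent potential from the noisy power method [14]. Weighted variances for products of stochastic matrices appear in [15]. The fact that products of positive definite matrices can rotate is classical [16].

## 3. Methodology

### 3.1 Problem Setup

**Shared Representation.** Client $i\in\{1,\dots,m\}$ has a linear task $\Theta_i=BW_i$. The unknown $B\in\mathbb R^{d\times k}$ has orthonormal columns, and $W_i$ has $k$ rows and any number of columns. Put $H_i=W_iW_i^\top$. For isotropic inputs, the excess risk of a body $u\in\mathbb R^{d\times k}$ and a head $v$ is
$$F_i(u,v)=\tfrac12\|uv-\Theta_i\|_F^2 .$$
For $u$ of full column rank, write
$$S=u^\top u,\qquad \Pi=uS^{-1}u^\top,\qquad A=B^\top u,\qquad E=(I-\Pi)B .$$
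Indices on these symbols refer to the corresponding body. The operator norm $\|E\|$ is the sine of the largest principal angle between $u$ and $B$. The personalized loss is
$$f_i(u)=\min_vF_i(u,v)=\tfrac12\|EW_i\|_F^2 .$$
All losses vanish when $E=0$, and all are maximal when $A=0$.

**Directed Graph Network.** Round $t$ uses a row-stochastic matrix $P^t=(p^t_{ij})$, where $p^t_{ij}>0$ means that $i$ pulls from $j$. For $s<t$, put $Q_{t,s}=P^{t-1}\cdots P^s$.

### 3.2 Algorithm

**Algorithm 1.** All clients start from the same $u^0$ with orthonormal columns. In round $t$, client $i$ does the following.

1. Set $q=u_i^t$ (*plain*) or $q=u_i^t(S_i^t)^{-1/2}$ (*whitened*).
2. Fit the head $v=\arg\min F_i(q,\cdot)$.
3. Take $K_i^t$ gradient steps of size $\eta_i^t$ on $F_i(\cdot,v)$, starting at $q$ and ending at $q'$.
4. Set $u_i^{t+1/2}=q'$ (*plain*) or $u_i^{t+1/2}=q'(S_i^t)^{1/2}$ (*whitened*).
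5. Set $u_i^{t+1}=\sum_jp^t_{ij}u_j^{t+1/2}$.

A client with a rank-deficient body skips steps 1–4. This never happens in the runs we analyze.

The plain version is DFedPGP with population gradients and exact head fits. It includes the push-sum form. With column-stochastic weights $\tilde p_{ij}^t$ and push-sum masses $\mu_i^t$, the de-biased bodies follow Algorithm 1 with $p^t_{ij}=\tilde p^t_{ij}\mu_j^t/\mu_i^{t+1}$ and $\eta_i^t=\eta/\mu_i^t$.

The *sampled* version is the whitened version with $K_i^t=1$ and empirical losses. Steps 2 and 3 each use $b$ fresh samples $(x,\Theta_i^\top x)$ with $x\sim\mathcal N(0,I_d)$.

## 4. Theoretical Analysis

All proofs are in Appendix A. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

### 4.1 Assumption

**Assumption 1 (Local Work).** With $\gamma_i^t=\eta_i^tK_i^t\ge0$, we have $\gamma_i^t\|H_i\|\le g$ for all $i,t$, where $g>0$.

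**Assumption 2 (Mixing).** Let $\operatorname{dob}(Q)$ be the largest total variation distance between two rows of $Q$. There is an integer $\tau\ge1$ with $\operatorname{dob}(Q_{t+\tau,t})\le1/2$ for all $t$.

The connectivity assumption of [1] implies this for some $\tau$, given self-loops and nonzero weights bounded below. Under Assumption 2, all rows of $Q_{t,s}$ converge as $t\to\infty$ to one probability vector $\pi^s$, and $\pi^s=\pi^{s+1}P^s$. Thus $\pi_i^s$ is the eventual influence of client $i$ in round $s$. It may be zero.

**Assumption 3 (Task Diversity).** For some $\kappa\ge1$ and all $t$, $\ \sum_i\pi_i^t\gamma_i^tH_i\succeq (g/\kappa)I$.

We always assume that $A_0=B^\top u^0$ is invertible, and put $R=\|A_0^{-1}\|\ge1$.

### 4.2 Challenge and Proof

**Challenges of Convergence Analysis.** The usual bound on disagreement between clients is $O(g\tau)$. This is far larger than the initial signal, which has order $d^{-1/2}$. We instead bound disagreement *relative to the current signal*, by multiplying it by $A^{-1}$. The argument is pathwise. In Theorems 1 and 2, the weights and local work may therefore depend arbitrarily on the iterates, provided the realized sequences satisfy the assumptions.

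**Theorem 1 (Plain Version).** Under Assumptions 1–3, if $g\tau\le c/(\kappa^3\log 2R)$, then for all $t$,
$$\max_i\|E_i^t\|\le 2R\,e^{-gt/(4\kappa)} .$$

**Theorem 2 (Whitened Version).** Under Assumptions 1 and 2, if $g\tau\le1/400$, then
$$\sum_{t=0}^\infty\sum_{i=1}^m\pi_i^t\gamma_i^t f_i(u_i^t)\le 4k\log R .$$
If Assumption 3 also holds, then $\max_i\|E_i^t\|_F\le 2R^k e^{-gt/(32\kappa)}$ for all $t$.

For the sampled version, define
$$\frac1{m_{\rm eff}}=\sup_t\|\pi^t\|_2^2,\qquad \omega=\sup_t\sum_{s<t}\operatorname{dob}(Q_{t,s})^2\le2\tau .$$
Doubly stochastic weights give $m_{\rm eff}=m$.

**Theorem 3 (Sampled Version).** Let the weights and step sizes be fixed in advance and satisfy Assumptions 1–3. Given $T\ge1$ and $\delta\in(0,1)$, put $p=\max\{2,\log(mT/\delta)\}$ and $V=p^4k^2(d+R^2)$. Suppose
$$b\ge C\kappa pk^2,\qquad g\le c\min\Big\{\frac1{\kappa\tau},\ \frac{b\,m_{\rm eff}}{\kappa^3V},\ \frac1{\kappa^2}\sqrt{\frac b{\omega V}}\Big\}.$$
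Then, with probability at least $1-\delta$, we have $\max_i\|E_i^t\|\le5R\,e^{-gt/(2\kappa)}$ for all $t\le T$.

**Corollary 1 (Random Initialization).** Draw $u^0$ uniformly and take the largest $g$ allowed above. With probability at least $1-2\delta$, all clients reach $\|E_i\|\le\varepsilon$ at the following cost. Here $\widetilde O$ hides logarithms and factors polynomial in $k,\kappa,1/\delta$.

| Version | Cost |
|---|---|
| Plain | $O\big(\kappa^4\tau\log\frac{2d}\delta\,\log\frac{2d}{\delta\varepsilon}\big)$ rounds |
| Whitened | $O\big(\kappa\tau(k\log\frac{2d}\delta+\log\frac1\varepsilon)\big)$ rounds |
| Sampled | $\widetilde O\big(d/m_{\rm eff}+\sqrt{\omega d}+\tau\big)$ samples per client |

**Remark 1.** A client working alone needs order $d$ samples. Theorem 3 gives a linear speedup until $m_{\rm eff}$ is about $\sqrt{d/\tau}$, with one pull per step. With $\tau\lceil\log_2d\rceil$ pulls per step, the combined matrices have mixing time 1 and $\omega=O(d^{-2})$, so the cost is $\widetilde O(d/m_{\rm eff}+1)$. On the complete graph, the sampled version is FedRep with sample splitting, up to a change of basis. That method therefore needs no spectral initialization.

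The restriction on $g\tau$ is necessary.

**Theorem 4 (Spurious Attractor).** There is an absolute constant $\ell_0$ with the following property. For every $\ell\ge\ell_0$, $\eta>0$ and $K\ge1$, there are $2\ell+1$ scalar tasks with $k=2$ and $g=\sqrt5\pi/(2\ell)$, and a fixed strongly connected digraph. Each client has at most two in-neighbors besides itself. The weights can be chosen in any of three ways:

- uniform over each client and its in-neighbors, as in [1];
- doubly stochastic;
- with $\tau\le2^{11}\ell$.

In each case Assumptions 1–3 hold with $\kappa=4$. Draw $u^0$ uniformly. With probability at least $1-C'/d$, where $C'$ depends on the instance but not on $d$:

1. In both the plain and whitened versions, all bodies converge geometrically to one full-rank $u^\infty$ with $B^\top u^\infty=0$. Every client's loss converges to its maximum.
2. Suppose arbitrary errors of norm at most $\xi\le1/C'$ are added to each $q'$ in the whitened version. Then $\|\Pi_i^tB\|\le C'(\|A_0\|+\xi)$ for all $i,t$.

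**Corollary 2 (Threshold).** Call $g$ *safe* for $\tau$ if recovery from a uniform start is almost sure on every instance satisfying Assumptions 1–3. For large $\tau$, the supremum of the safe values for the whitened version lies between $1/(400\tau)$ and $C/\tau$. For the plain version with $\kappa=4$, recovery has probability at least $1-1/d$ when $g\le c/(\tau\log 2d)$, and can fail for some $g\le C/\tau$.

**Remark 2.** The limit in Theorem 4 has exact consensus and zero gradients, so a stationarity guarantee counts it as a success. The mechanism is cancellation. Each client amplifies the signal along its own task. A directed path of such amplifications rotates the signal by $90^\circ$, and the mirror path rotates it by $-90^\circ$. The two results cancel where the paths meet.

**Proposition 1 (Both Ingredients Are Needed).**

(a) *Undirected links.* Fix the step sizes, the step counts and $P$. Suppose $\pi_ip_{ij}=\pi_jp_{ji}$ for a positive probability vector $\pi$, and $\sum_i\pi_i\gamma_iH_i\succ0$. Then there are $\varepsilon',C'>0$, independent of $d$ and $u^0$, such that some client reaches $\|\Pi_i^tB\|\ge\varepsilon'$ within $C'\log(2/\|A_0\|)$ rounds. This holds for the plain and whitened versions and for every $g$.

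(b) *Frozen heads.* In the plain version, fit the heads in round 0 and never again. Under Assumptions 1–3 with $g\le1$, all bodies converge to $BA_0^{-\top}$, whatever $\tau$ is.

**Remark 3.** Part (a) proves escape from the initial region, not global recovery. Part (b) reduces the problem to a distributed linear equation of the kind studied in [17]. Freezing heads is also the idea behind FedBABU [18].

## 5. Conclusion

Private heads let clients choose neighbors and workloads freely, without de-biasing, as long as the local work done during one mixing time is small. Beyond that scale, a directed network can turn the worst representation into an attractor.

**Future Works.** Our results assume a linear model, isotropic inputs and an exactly shared subspace. Theorem 3 also assumes noiseless labels and non-adaptive weights. Removing these restrictions remains open, as does the factor $\log d$ for the plain version.

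# Supplementary Material

## A. Proof of Theoretical Analysis

Throughout, $\|\cdot\|_\bullet$ is either the operator norm or the Frobenius norm, and $D_i^t=u_i^{t+1/2}-u_i^t$.

### A.1 Preliminary Lemmas

**Lemma 1 (Local Update).** Put $J=S^{-1}$ in the plain version and $J=I$ in the whitened version. Dropping indices,
$$D=EGAJ,\qquad G=W\Big(\eta\sum_{j<K}(I-\eta v^\top v)^j\Big)W^\top .$$
In particular $u^\top D=0$. If $g\|J\|\le1$, then $\frac12\gamma H\preceq G\preceq\gamma H$. The whitened and sampled versions commute with multiplying all bodies on the right by one invertible matrix.

*Proof.* In the plain version, $v^\top=W^\top AS^{-1}$ and the initial residual is $\Theta-uv=EW$. Each step adds $\eta(\text{residual})v^\top$ to the body and multiplies the residual on the right by $I-\eta v^\top v$. Summing gives the formula. For the whitened version, apply this to $uS^{-1/2}$ and multiply by $S^{1/2}$.

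Next, $\gamma\|v\|^2\le g\|J\|$. For $0\le\eta Kx\le1$, Bernoulli's inequality gives $K/2\le\sum_{j<K}(1-\eta x)^j\le K$. This bounds $G$.

Finally, replacing $u$ by $uM$ replaces $(q,v,q',S^{1/2})$ by $(qO,O^\top v,q'O,O^\top S^{1/2}M)$ for some orthogonal $O$. ∎

**Lemma 2 (Geometry).**

(a) If $\sigma_{\min}(w)\ge1$ and $\|X\|\le1/2$, then $w+X$ has full rank and $\|E(w+X)-E(w)\|_\bullet\le3\|X\|_\bullet$.

(b) Let $A=B^\top u$ be invertible, and put $w=uA^{-1}$ and $N(u)=w-B$. Then
$$\sigma_{\min}(w)\ge1,\qquad \|E\|\le\min\{1,\|N\|\},\qquad (I-wB^\top)E=-N .$$
If $\|B^\top Y\|<1$, then
$$N(u+YA)=N(u)+(I-wB^\top)Y(I+B^\top Y)^{-1}.\tag{1}$$

*Proof.* (a) Let $\Pi,\Pi'$ be the projections for $w$ and $w+X$. Then $\Pi'-\Pi=(I-\Pi)\Pi'-\Pi(I-\Pi')$. Now use
$$(I-\Pi)\Pi'=(I-\Pi)X(w+X)^+,\qquad (I-\Pi')\Pi=-(I-\Pi')Xw^+ .$$

(b) We have $B^\top w=I$ and $E=-(I-\Pi)N$. The matrix $I-wB^\top$ annihilates the columns of $u$, so it maps $E=B-\Pi B$ to $B-w$. For (1), subtract $w$ from $(w+Y)(I+B^\top Y)^{-1}$. ∎

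**Lemma 3 (Mixing).** Let $Q=Q_{t,s}$, let $Y_1,\dots,Y_m$ be matrices, and put $\bar Y=\sum_j\pi_j^sY_j$. Then
$$\max_i\|(QY)_i-\bar Y\|\le4\cdot2^{-(t-s)/\tau}\max_j\|Y_j\|\quad\text{in any norm,}$$
$$\sum_i\pi_i^t\|(QY)_i-\bar Y\|_F^2\le2\cdot2^{-(t-s)/\tau}\sum_j\pi_j^s\|Y_j\|_F^2 .$$

*Proof.* The coefficient $\operatorname{dob}$ is submultiplicative, so $\operatorname{dob}(Q)\le2\cdot2^{-(t-s)/\tau}$. Since $\pi^s=\pi^tQ$, each row of $Q$ is within $2\operatorname{dob}(Q)$ of $\pi^s$ in $\ell_1$. This gives the first bound.

For the second, view $Q$ as a map $L^2(\pi^s)\to L^2(\pi^t)$. Its adjoint $Q^*$ is stochastic. Hence the self-adjoint map $Q^*Q$ multiplies the oscillation of a function by at most $\operatorname{dob}(Q)$. Its eigenvalues on mean-zero functions are therefore at most $\operatorname{dob}(Q)$. Apply this entrywise. ∎

Put $\bar u_t=\sum_i\pi_i^tu_i^t$, and let $\bar A_t,\bar E_t,\bar\Pi_t,w_t,N_t$ refer to $\bar u_t$. Define
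$$X_i^t=(u_i^t-\bar u_t)\bar A_t^{-1},\qquad Z_i^t=A_i^tJ_i^t\bar A_t^{-1},\qquad Y_i^t=D_i^t\bar A_t^{-1}=E_i^tG_i^tZ_i^t .$$
Let $\bar Y_t$ and $\bar G_t$ be the $\pi^t$-averages of $Y_i^t$ and $G_i^t$. Since $\pi^{t+1}P^t=\pi^t$,
$$\bar u_{t+1}=\bar u_t+\bar Y_t\bar A_t,\qquad \bar A_{t+1}=(I+B^\top\bar Y_t)\bar A_t .\tag{2}$$

Call round $t$ *regular* if these quantities are defined, and $g\|J_i^t\|\le1$ and $\|Z_i^t\|\le2$ for all $i$. In a regular round, $\|Y_i^t\|_\bullet\le2g\|E_i^t\|_\bullet$.

**Lemma 4 (Relative Consensus).** Let $g\tau\le1/400$ and $\rho=1-1/(4\tau)$. Suppose all rounds $s<t$ are regular. Then $\bar A_t$ is invertible, every $u_i^t$ has full rank, and:

(a) $\|X_i^t\|\le32g\tau$ and $\|E_i^t-\bar E_t\|_\bullet\le3\|X_i^t\|_\bullet$.

(b) $\sum_i\pi_i^t\|X_i^t\|_F^2\le8\tau\sum_{s<t}\rho^{t-s}\sum_j\pi_j^s\|Y_j^s\|_F^2$.

(c) Suppose $\|\bar E_s\|_\bullet\le M\theta^s$ for all $s\le t$, where $1-1/(8\tau)\le\theta\le1$. Then $\|X_i^t\|_\bullet\le128g\tau M\theta^t$ and $\|E_i^t\|_\bullet\le2M\theta^t$.

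*Proof.* By (2), $\bar A_t$ is invertible and $\|\bar A_s\bar A_t^{-1}\|\le(1-2g)^{-(t-s)}$. Unrolling the algorithm gives
$$X_i^t=\sum_{s<t}\big[(Q_{t,s}Y^s)_i-\bar Y_s\big]\bar A_s\bar A_t^{-1}.$$
We have $2^{-1/(2\tau)}\le1-0.29/\tau\le\rho(1-2g)$. Lemma 3 therefore yields
$$\|X_i^t\|_\bullet\le4\sum_{s<t}\rho^{t-s}\max_j\|Y_j^s\|_\bullet .\tag{3}$$
Since $\|Y_j^s\|\le2g$ and $\sum_{n\ge1}\rho^n\le4\tau$, we get $\|X_i^t\|\le32g\tau$. Applying Lemma 2(a) to $u_i^t\bar A_t^{-1}=w_t+X_i^t$ gives full rank and completes (a).

Part (b) follows from the second bound of Lemma 3, Minkowski's inequality and Cauchy–Schwarz.

For (c), use induction on $t$. By (3),
$$\|X_i^t\|_\bullet\le16gM\theta^t\sum_{n\ge1}(\rho/\theta)^n\le128g\tau M\theta^t .$$
Now apply (a) and $384g\tau\le1$. ∎

### A.2 Proof of Convergence Analysis

#### Proof of Theorem 1

Put $\theta=1-g/(4\kappa)$, $e_t=\min\{1,R\theta^t\}$ and $\epsilon=c_1/\kappa$. We choose $c_1$ small, and then $c$ small in terms of $c_1$. In particular $g\tau\le\epsilon$. The constants $C$ depend on neither choice.

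We prove the following by induction on $t$:

- (I) $\|N_t\|\le R\theta^t$.
- (II) $\|\bar A_s\bar A_t^{-1}\|\le16\kappa$ for all $s\le t$.
- (III) $\|(u_i^t)^\top u_j^t-I\|\le1/2$ and $\|Z_i^t-I\|\le\epsilon$ for all $i,j$.

They hold at $t=0$. Assume them through round $t$. These rounds are then regular. Averaging (III) gives $\|\bar A_s\|\le\|\bar u_s\|\le2$ and $\|\bar u_s^+\|\le2$. Lemmas 2 and 4 give, for $s\le t$,
$$\|\bar E_s\|\le e_s,\qquad\|E_i^s\|\le2e_s,\qquad\|X_i^s\|\le128g\tau e_s,\qquad\|Y_i^s\|\le4ge_s .\tag{4}$$
Since $Y_i-\bar EG_i=(E_i-\bar E)G_iZ_i+\bar EG_i(Z_i-I)$, we obtain
$$\bar Y_t(I+B^\top\bar Y_t)^{-1}=\bar E_t\bar G_t+\Delta,\qquad\|\Delta\|\le Cg\epsilon e_t .\tag{5}$$
Also, $\frac g{2\kappa}I\preceq\bar G_t\preceq gI$ by Lemma 1.

**Analysis of (I).** By (1) and (5),
$$N_{t+1}=N_t(I-\bar G_t)+(I-BB^\top-N_tB^\top)\Delta .$$
As $(1+R\theta^t)e_t\le2R\theta^t$, its norm is at most $(1-\frac g{2\kappa}+Cg\epsilon)R\theta^t\le R\theta^{t+1}$.

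**Analysis of (II).** Use (2), (5) and $B^\top\bar E_t=I-\bar A_t\bar u_t^+B$ to get
$$\bar A_{t+1}^{-1}=\bar A_t^{-1}(I-\bar G_t-B^\top\Delta)+\bar u_t^+B\bar G_t .$$
Thus $\|\bar A_s\bar A_{t+1}^{-1}\|\le16\kappa\theta+4g=16\kappa$ for $s\le t$.

**Analysis of (III).** Because $u_j^\top D_j=0$, local training in round $s$ changes $u_i^\top u_j$ by
$$\bar A_s^\top\big[(X_i-X_j)^\top Y_j+Y_i^\top(X_j-X_i)+Y_i^\top Y_j\big]\bar A_s .$$
By (4), the bracket has norm at most $Cg^2\tau e_s$. Averaging takes convex combinations of the matrices $u_i^\top u_j$. Hence, for each $i,j$, there are matrices $\Xi_s$ with
$$(u_i^{t+1})^\top u_j^{t+1}-I=\sum_{s\le t}\bar A_s^\top\Xi_s\bar A_s,\qquad\sum_s\|\Xi_s\|\le Cg\tau\kappa\log2R\le\frac{Cc}{\kappa^2}.$$
Here we used $\sum_se_s\le C(\kappa/g)\log 2R$. This proves the first half of (III).

Together with (II), it also gives $\|\bar A_{t+1}S_i^{t+1}\bar A_{t+1}^{-1}-I\|\le Cc/\kappa$. Finally,
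$$Z_i^{t+1}=(I+B^\top X_i^{t+1})\big(\bar A_{t+1}S_i^{t+1}\bar A_{t+1}^{-1}\big)^{-1}$$
is within $C(g\tau+c/\kappa)\le\epsilon$ of $I$. The induction is complete, and (4) proves the theorem. ∎

#### Proof of Theorem 2

Here $J=I$ and $Z_i=I+B^\top X_i$. By Lemma 4(a) and induction, every round is regular. Let $\vartheta_1,\dots,\vartheta_k$ be the principal angles between $\bar u_t$ and $B$, and put
$$\Phi_t=\log\det(w_t^\top w_t)=-\sum_j\log\cos^2\vartheta_j .$$
Then $\Phi_0\le2k\log R$. Since $\|\bar E_t\|_F^2=\sum_j\sin^2\vartheta_j$,
$$1-e^{-\Phi_t}\le\|\bar E_t\|_F^2\le\Phi_t .\tag{6}$$
Define
$$a_t=\sum_i\pi_i^t\|E_i^t(G_i^t)^{1/2}\|_F^2,\qquad x_t^2=\sum_i\pi_i^t\|X_i^t\|_F^2,\qquad r_t=\sum_{s<t}\rho^{t-s}a_s .$$
We have $\sum_i\pi_i^t\|Y_i^t\|_F^2\le4ga_t$, so Lemma 4(b) gives $x_t^2\le32g\tau r_t$.

**Analysis of One Round.** Dropping $t$, equation (2) gives
$$\Phi_{t+1}=\log\det\big((w+\bar Y)^\top(w+\bar Y)\big)-2\log\det(I+B^\top\bar Y).$$
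Bound the first term by concavity of $\log\det$, using $w^\top w\succeq I$ and $w(w^\top w)^{-1}=\bar\Pi B$. For the second, the power series gives $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$ when $\|M\|\le1/2$. Thus
$$\Phi_{t+1}-\Phi_t\le-2\langle\bar E,\bar Y\rangle+3\|\bar Y\|_F^2 .$$
Since $\|\bar EZ_i^\top-E_i\|_F\le4\|X_i\|_F$,
$$\langle\bar E,Y_i\rangle=\langle\bar EZ_i^\top G_i^{1/2},E_iG_i^{1/2}\rangle\ge\tfrac34\|E_iG_i^{1/2}\|_F^2-16g\|X_i\|_F^2 .$$
Also $3\|\bar Y\|_F^2\le12ga_t\le a_t/2$. Hence $\Phi_{t+1}\le\Phi_t-a_t+1024g^2\tau r_t$.

Put $\Psi_t=\Phi_t+r_t/2$. Using $r_{t+1}\le\rho r_t+a_t$, we get
$$\Psi_{t+1}\le\Psi_t-\frac{a_t}2-\frac{r_t}{16\tau}.\tag{7}$$
So $\sum_ta_t\le2\Phi_0$. Lemma 1 gives $a_t\ge\sum_i\pi_i^t\gamma_i^tf_i(u_i^t)$, which proves the first claim.

**Obtaining the Linear Rate.** By Assumption 3 and Lemma 4(a),
$$\frac g{2\kappa}\|\bar E_t\|_F^2\le\sum_i\pi_i^t\|\bar E_t(G_i^t)^{1/2}\|_F^2\le2a_t+18gx_t^2\le2a_t+\frac{r_t}{8\tau}.$$
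With $\alpha=g/(8\kappa)$, (6) and (7) now give
$$\Psi_{t+1}\le\Psi_t-\alpha\big(\|\bar E_t\|_F^2+r_t/2\big)\le\Psi_t-\alpha(1-e^{-\Psi_t}).$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $e^{\Psi_{t+1}}-1\le(1-\alpha/2)(e^{\Psi_t}-1)$. By (6), $\|\bar E_t\|_F\le R^ke^{-gt/(32\kappa)}$. Lemma 4(c) transfers this bound to every client. ∎

#### Proof of Theorem 3

Write $\|M\|_p=(\mathbb E\|M\|_F^p)^{1/p}$. We use three standard facts.

- A $b\times k$ standard Gaussian matrix $\Omega$ with $b\ge k+4$ satisfies $\Pr\big(\|\Omega^+\|\ge \frac{3\sqrt b}{b-k+1}x\big)\le x^{-(b-k)}$ for $x\ge1$ [19, Proposition 10.4].
- If the entries of $M$ are Gaussian polynomials of degree at most $r$, then $\|M\|_p\le p^{r/2}\|M\|_2$ for $p\ge2$. This is hypercontractivity [20] combined with Minkowski's inequality.
- Martingale differences satisfy $\|\sum_j\xi_j\|_p\le p(\sum_j\|\xi_j\|_p^2)^{1/2}$ for $p\ge2$ [21].

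**Analysis of One Sampled Step.** Let $\mathbf X\in\mathbb R^{b\times d}$ be the head batch, and let $\hat\Sigma$ be the empirical second-moment matrix of the body batch. Put $\Theta_\perp=EW$ and $v=q^\top\Theta$. The fitted head is $v+\zeta$, where $\zeta=(\mathbf Xq)^+\mathbf X\Theta_\perp$. Thus
$$D=\gamma\hat\Sigma MS^{1/2},\qquad M=(\Theta_\perp-q\zeta)(v+\zeta)^\top .$$
The matrices $\mathbf Xq$ and $\mathbf X\Theta_\perp$ are independent. So $\mathbb E\zeta=0$, and the mean of an inverse Wishart matrix gives $\mathbb E\zeta\zeta^\top=\|\Theta_\perp\|_F^2I/(b-k-1)$. Therefore
$$\mathbb ED=\gamma EHA-\frac{\gamma\|\Theta_\perp\|_F^2}{b-k-1}\,u,\qquad\|\Theta_\perp\|_F^2\le k\|H\|\|E\|^2 .\tag{8}$$

Conditioning on $\mathbf Xq$ and using the first two facts,
$$\|\zeta\|_{2p}\le Ck\sqrt{p\|H\|/b}\,\|E\|\le\sqrt{\|H\|}\,\|E\| .$$
Expanding $M$ then gives
$$\|M-\mathbb EM\|_p\le Ck\sqrt{p/b}\,\|H\|\|E\|,\qquad\|M\|_p\le C\sqrt k\,\|H\|\|E\| .$$
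For fixed $M$, the second moments of $(\hat\Sigma-I)M$ and $B^\top(\hat\Sigma-I)M$ are at most $(d+1)\|M\|_F^2/b$ and $(k+1)\|M\|_F^2/b$. So, when $\|u\|\le2$, the noise $\xi=D-\mathbb ED$ satisfies
$$\|\xi\|_p\le Cpg\|E\|\sqrt{dk/b},\qquad\|B^\top\xi\|_p\le Cpg\|E\|\,k/\sqrt b .\tag{9}$$

**The Block Invariant.** Choose $c_1$ small. Then choose the theorem's $c$ small and its $C$ large in terms of $c_1$. Divide time into blocks of length $n=\lceil c_1/(\kappa g)\rceil$. Put $h=ng\in[c_1/\kappa,2c_1/\kappa]$, and note that $n/\tau\ge c_1/c$. For block $j$, put $\nu=R(1-h/(2\kappa))^j$ and $\epsilon=\min\{1,\nu\}$.

Condition on the past at the start of the block. By Lemma 1, we may change basis so that the average $u=\bar u$ is orthonormal. Let $A,E,w,N$ refer to this $u$, and define
$$\|Y\|_*=\|Y\|+\|B^\top YA^{-1}\| .$$
The invariant at the start of each block is
$$\|N\|\le\nu,\qquad\max_i\|u_i-u\|_*\le h\epsilon .\tag{10}$$
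It holds initially. It implies $\|E\|\le\epsilon$ and $\|A^{-1}\|=\|w\|\le1+\nu\le2R$.

**Analysis within a Block.** Call a round *good* if $\max_i\|u_i-u\|_*\le5h\epsilon$ in that round and in all earlier rounds of the block. In a good round, Lemma 2(a) gives $\|E_i-E\|\le15h\epsilon$, so $\|E_i\|\le4\epsilon$. By (8), the conditional mean of the increment satisfies
$$\|\mathbb ED_i-\gamma_iEH_iA\|_*\le Cgh\epsilon,\qquad\|\mathbb ED_i\|_*\le3g\epsilon .\tag{11}$$

Let $\Xi_i^t=\sum_s\sum_l(Q_{t,s})_{il}\,\xi_l^s$, where $s<t$ ranges over the good rounds of the block. This is a sum of martingale differences with deterministic coefficients. The squared coefficients sum to at most $2n/m_{\rm eff}+8\omega$. By (9) and the third fact,
$$\big(\mathbb E\|\Xi_i^t\|_*^p\big)^{2/p}\le C\epsilon^2\,\frac{g^2V}b\Big(\frac n{m_{\rm eff}}+\omega\Big)\le\Big(\frac{h^2\epsilon}3\Big)^2 .$$
Thus $\|\Xi_i^t\|_*\le h^2\epsilon$ except with probability $3^{-p}$. Over all clients and all $t\le T$, the failure probabilities sum to at most $\delta$.

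Outside these events, induction gives $\|u_i^t-u\|_*\le h\epsilon+3ng\epsilon+h^2\epsilon\le5h\epsilon$. So every round is good.

**Restoring the Invariant.** Use primes for the end of the block. By (11),
$$\bar u'-u=E\hat GA+\Delta,\qquad\|\Delta\|_*\le Ch^2\epsilon,$$
where $\hat G=\sum_s\sum_i\pi_i^s\gamma_i^sH_i$ lies between $(h/\kappa)I$ and $hI$. Moreover,
$$\|(I-wB^\top)\Delta A^{-1}\|\le(1+\nu)\|\Delta\|_*\le Ch^2\nu .$$
Apply (1) with $Y=(\bar u'-u)A^{-1}$, for which $\|B^\top Y\|\le5h$. This gives
$$\|N'\|\le\|N(I-\hat G)\|+Ch^2\nu\le(1-h/(2\kappa))\nu .$$
By Lemma 3 and (11),
$$\|u_i'-\bar u'\|_*\le4\cdot2^{-n/\tau}h\epsilon+C\tau g\epsilon+2h^2\epsilon\le h\epsilon/4 .$$
Passing to the next block increases the norm $\|\cdot\|_*$ by a factor of at most 2, and decreases $\epsilon$ by a factor of at most 2. So (10) is restored.

Throughout the block, $\|E_i^t\|\le4\nu\le5Re^{-gt/(2\kappa)}$. ∎

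#### Proof of Corollary 1

Write $u^0=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ standard Gaussian. Then $R\le\|\Omega\|_F\|(B^\top\Omega)^{-1}\|$. A $k\times k$ standard Gaussian matrix has $\Pr(\sigma_{\min}\le x/\sqrt k)\le x$ [22]. With Markov's inequality for $\|\Omega\|_F^2$, this gives $R\le k\sqrt d\,(2/\delta)^{3/2}$ with probability at least $1-\delta$.

Substitute this into Theorems 1–3. In the sampled version, take the smallest allowed $b$ and $T=\lceil(2\kappa/g)\log(5R/\varepsilon)\rceil$. Each client uses $2bT$ samples. ∎

### A.3 Proof of the Failure Analysis

For fixed weights and local work, put $M_j=I+\gamma_jH_j$ and
$$(\mathcal Ta)_i=\sum_jp_{ij}M_ja_j .$$
The operator $\mathcal T$ acts on $(\mathbb R^k)^m$, and columnwise on tuples of matrices. It is the linearized dynamics of the overlaps $A_i$ near zero.

#### Proof of Theorem 4

**The Network.** Take a hub $0$ and two paths $1,\dots,\ell$ and $1',\dots,\ell'$. Each path client gives weight $1/2$ to itself and $1/2$ to its predecessor. The predecessor of $1$ and $1'$ is the hub. The hub gives weight $\beta$ to itself and $(1-\beta)/2$ to each of $\ell$ and $\ell'$.

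Put $\alpha=\sqrt5\pi/2$, $\varphi=3\pi/2$, $g=\alpha/\ell$, $y(x)=(\cos\varphi x,\sin\varphi x)^\top$ and $\Lambda=\operatorname{diag}(1,-1)$. The tasks are
$$W_0=0,\qquad W_j=\sqrt{g/(\eta K)}\;y(j/\ell),\qquad W_{j'}=\Lambda W_j .$$

The weights are uniform for $\beta=1/3$ and doubly stochastic for $\beta=0$. For the third choice, take $\beta=1-1/\ell$. From any state, the chain $P$ hits the hub within $4\ell$ steps with probability at least $1/2$. It then stays until time $4\ell$ with probability at least $4^{-4}$. So $\operatorname{dob}(P^{4\ell})\le1-2^{-9}$ and $\tau\le2^{11}\ell$.

In all three cases, each path client has $\pi_j=(2\ell+1/(1-\beta))^{-1}\ge1/(3\ell)$. The average of $\gamma H_j/g$ over both paths tends to $I/2$. Hence $\kappa=4$ is valid for large $\ell$.

**The Spectral Radius of $\mathcal T$ Is Below One.** Suppose not. Then for infinitely many $\ell$ there are $\beta\in[0,1)$, $|z|\ge1$ and $a\ne0$ with $\mathcal Ta=za$.

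Put $b_j=M_ja_j$. Along the first path, $(2zM_j^{-1}-I)b_j=b_{j-1}$. Equivalently,
$$b_j=\frac{I+s\,y(j/\ell)y(j/\ell)^\top}{2z-1}\,b_{j-1},\qquad s=\frac{2zg}{2z-1-g},\qquad|s|\le4g .$$
Let $U$ be the ordered product of the $\ell$ numerators, so that $\|U\|\le e^{4\alpha}$. The second path gives $\Lambda U\Lambda$. The hub equation is
$$a_0=\frac{1-\beta}{z-\beta}\,(2z-1)^{-\ell}\,\frac{U+\Lambda U\Lambda}2\,a_0 .$$
Here $a_0\ne0$, since otherwise $a=0$. As $|z-\beta|\ge1-\beta$,
$$1\le|2z-1|^\ell\le\tfrac12\|U+\Lambda U\Lambda\|\le e^{4\alpha}.\tag{12}$$

For $|z|\ge1$ we have $|2z-1|^2\ge1+2|z-1|^2$. So (12) forces $z\to1$ and $\ell s\to2\alpha$ as $\ell\to\infty$. By convergence of Euler's method, $U\to X(1)$, where
$$X'(x)=2\alpha\,y(x)y(x)^\top X(x),\qquad X(0)=I .$$
Let $O(\vartheta)$ denote rotation by $\vartheta$. Passing to the rotating frame gives
$$X(x)=O(\varphi x)\,e^{x(\alpha I+L)},\qquad L=\begin{pmatrix}\alpha&\varphi\\-\varphi&-\alpha\end{pmatrix}.$$
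Since $L^2=(\alpha^2-\varphi^2)I=-\pi^2I$, we have $e^L=-I$. Thus $X(1)=e^\alpha O(\pi/2)$, and $X(1)+\Lambda X(1)\Lambda=0$. This contradicts (12).

**Nonlinear Attraction.** From here on, constants may depend on the instance but not on $d$. Suppose
$$B^\top u_*=0,\qquad\|u_*^\top u_*-I\|\le\sigma,\qquad u_i=u_*+z_i,\qquad\max_i\|z_i\|\le\epsilon,$$
with $\sigma$ and $\epsilon$ small. In Lemma 1 we then have
$$A_i=B^\top z_i,\qquad E_i=B+O(\epsilon),\qquad G_i=\gamma H_i+O(\epsilon^2),\qquad J_i=I+O(\epsilon+\sigma).$$
So, up to an error $O(\epsilon(\epsilon+\sigma))$, one round applies $\mathcal T$ to $(B^\top z_i)_i$ and $P$ to $((I-BB^\top)z_i)_i$.

We have $\mathcal T^n\to0$, and the rows of $P^n$ tend to $\pi$. Fix a large $n$, and put $u_*'=u_*+(I-BB^\top)\sum_i\pi_iz_i$. After $n$ rounds,
$$\max_i\|u_i-u_*'\|\le\epsilon/8+O(\epsilon(\epsilon+\sigma))\le\epsilon/4 .\tag{13}$$
Moreover, $B^\top u_*'=0$, $\|u_*'-u_*\|\le\epsilon$ and $\|u_*'^\top u_*'-I\|\le\sigma+3\epsilon$.

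Iterating, $\epsilon$ decreases geometrically, while $\sigma$ increases in total by at most four times the initial $\epsilon$. All bodies therefore converge geometrically to one full-rank limit orthogonal to $B$.

Errors of norm $\xi$ add $O(\xi)$ to (13), so (13) still holds if $\epsilon$ is at least a large multiple of $\xi$. In the whitened version, multiply all bodies by $(u_*'^\top u_*')^{-1/2}$ after every $n$ rounds. By the proof of Lemma 1, this preserves the dynamics and the norms of the errors. It resets $\sigma$ to zero and at most doubles the distance in (13). So the same $\epsilon$ works forever, and $\|\Pi_i^tB\|=O(\epsilon)$.

**The Random Start.** Take $u_*=(I-BB^\top)u^0$, so that initially $\epsilon=\|A_0\|$ and $\sigma=\epsilon^2$. Since $\mathbb E\|A_0\|_F^2=4/d$, Markov's inequality shows that these are small enough with probability at least $1-C'/d$. ∎

Corollary 2 follows from Theorems 1 and 2, the bound on $R$, and Theorem 4 with $\ell=\lfloor\tau/2^{11}\rfloor$.

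#### Proof of Proposition 1

**Undirected Links.** Constants may again depend on the instance but not on $d$ or $u^0$. Equip tuples of $k\times k$ matrices with the inner product $\sum_i\pi_i\langle a_i,M_ib_i\rangle$ and its norm $|\cdot|$. By reversibility, $\mathcal T$ is self-adjoint.

Put $a^t=(A_i^t)_i$ and $\hat H=\sum_i\pi_i\gamma_iH_i\succ0$. By Jensen's inequality,
$$|\mathcal Ta^0|^2\ge\|(I+\hat H)A_0\|_F^2\ge|a^0|^2+\langle A_0,\hat HA_0\rangle .$$
So we can fix $\lambda>1$, not an eigenvalue of $\mathcal T^2$, such that $\mathcal Q(a)=|\mathcal Ta|^2-\lambda|a|^2$ is positive at $a^0$ for every $A_0\neq0$. Self-adjointness gives
$$\mathcal Q(\mathcal Ta)-\lambda\mathcal Q(a)=|(\mathcal T^2-\lambda)a|^2\ge2c|a|^2 .$$

Suppose all bodies are within a small $\epsilon$ of $u^0$ in rounds $s<t$. Lemma 1 gives $a^{s+1}=\mathcal Ta^s+O(\epsilon|a^s|)$, and hence
$$\mathcal Q(a^{s+1})\ge\lambda\mathcal Q(a^s)+c|a^s|^2 .$$
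It follows that $|a^s|\le C\lambda^{-(t-s)/2}|a^t|$ for all $s<t$.

Taking $s=0$ shows that some body leaves the $\epsilon$-ball within $O(\log(2/\|A_0\|))$ rounds. At the first exit time $t$,
$$\epsilon\le\sum_{s<t}\max_i\|D_i^s\|\le C\sum_{s<t}|a^s|\le C|a^t| .$$
The bodies are still bounded at that time, and $\|A_i^t\|\le\|\Pi_i^tB\|\|u_i^t\|$. This proves (a).

**Frozen Heads.** The heads are $v_i=A_0^\top W_i$, so $u_*=BA_0^{-\top}$ satisfies $u_*v_i=\Theta_i$ for every $i$. Put $z_i=u_i-u_*$. Local training maps $z_i$ to $z_i(I-L_i)$, where $L_i=I-(I-\eta_iv_iv_i^\top)^{K_i}$. As in Lemma 1, $\frac12\gamma_iv_iv_i^\top\preceq L_i\preceq I$.

By convexity, $\mathcal V_t=\sum_i\pi_i^t\|z_i^t\|_F^2$ satisfies
$$\mathcal V_{t+1}\le\mathcal V_t-\sum_i\pi_i^t\|z_i^t(L_i^t)^{1/2}\|_F^2 .$$
The last sum therefore tends to zero, and so does $\sum_i\pi_i^t\|D_i^t\|_F^2$. By Lemma 3, $\sum_i\pi_i^t\|u_i^t-\bar u_t\|_F^2\to0$.

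Since $\sum_i\pi_i^tL_i^t\succeq\frac g{2\kappa}A_0^\top A_0\succ0$, we conclude that $\bar u_t\to u_*$ and $\mathcal V_t\to0$. Finally, $\|z_i^t\|_F\le\sum_j(Q_{t,s})_{ij}\|z_j^s\|_F$. Hence $\limsup_t\|z_i^t\|_F\le\sqrt{\mathcal V_s}$ for every $s$, which proves (b). ∎
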